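# Nonnegative Inverse Eigenvalue Problems with Weakly Damped Eigendata and a Nodal Theorem for Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large a nonnegative matrix must be in order to carry prescribed oscillating eigenpairs. We first prove a nodal theorem for complex Hermitian matrices: if an eigenvector has no zero entry and $k$ eigenvalues lie below its eigenvalue, then its phase increments along the edges add up to at least $k\pi$. From this we derive necessary conditions for the nonnegative inverse eigenvalue problem with partial eigendata. In particular, suppose that a nonnegative matrix has $k$ independent eigenvectors whose eigenvalues lie in the upper half-plane and have damping angle at most $\beta$. If these eigenvalues coincide, or if the matrix is normal, then the matrix has at least $k\pi/\beta$ nonzero off-diagonal entries, and its order is at least $(1-O(\beta^{1/7}))k\pi/\beta$, uniformly in $k$. The first bound is attained and the second is asymptotically sharp. An example shows that both fail for general eigenvalues of a nonnormal matrix.

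**Keywords.** Nonnegative matrix, inverse problem, partial eigendata, nodal count, inertia, damping angle.

**AMS subject classifications.** 15A29, 15B48, 05C50, 65F18

## 1 Introduction

Inverse eigenvalue problems ask for a structured matrix with given spectral information. They occur in vibration analysis, system identification and Markov modelling, where usually only a few modes can be measured. We refer to [7] for the general theory and to [12] for nonnegative matrices. Bai, Serra-Capizzano and Zhao [2] considered the following problem.

**NIEP.** Given $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $X\in\mathbb C^{n\times p}$, find an entrywise nonnegative $n\times n$ matrix $A$ with $AX=X\Lambda$.

They gave a Newton-type method for this problem and for its variant with prescribed entries. Their solvability condition ignores nonnegativity, and it holds for all conjugate-closed data with independent eigenvectors. We ask what nonnegativity adds: how many rows and how many nonzero entries does it force?

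Let $\rho$ be the spectral radius of $A\ge0$. The *damping angle* of an eigenvalue $\lambda$ with $\operatorname{Im}\lambda>0$ is
$$\beta(\lambda):=\arctan\frac{\rho-\operatorname{Re}\lambda}{\operatorname{Im}\lambda}\in(0,\pi/2).$$
Its sine is the damping ratio of the corresponding mode of $\dot x=(A-\rho I)x$. Dmitriev and Dynkin [9] proved that $n\ge\pi/\beta(\lambda)$, and Karpelevich [13] found the exact region for one eigenvalue. The closest earlier result on several eigenvalues is due to Baumann and Linnhoff-Popien [3, (S10)]:
$$\beta(\lambda_1)+\dots+\beta(\lambda_k)\ge\frac{\pi k^2}{2(n-1)}.$$
For $k$ modes with angles at most $\beta$, this gives $n\ge1+k\pi/(2\beta)$. The natural constructions need twice as many rows. No bound on the sum of the angles can close this gap, because the cyclic permutation of order $n$ has angles $\pi j/n$, and the first $k$ of them have mean $\pi(k+1)/(2n)$.

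In this paper we close the gap by using the eigenvectors. Let $m$ be the number of nonzero off-diagonal entries of $A$. We prove the inequalities
$$m\ge\frac{k\pi}{\beta},\qquad n\ge\frac{k\pi}{\beta}-k^2+1,\qquad n\ge\bigl(1-C\beta^{1/7}\bigr)\frac{k\pi}{\beta},\tag{1}$$
where $C$ is an absolute constant, in each of the following situations.

- $A$ has positive left and right Perron vectors, and a $p\times p$ Hermitian matrix $P_\beta$, formed from these vectors and the eigendata, has $k$ negative eigenvalues (Theorem 3.1).
- $A$ has an eigenvalue of damping angle at most $\beta$ with $k$ independent eigenvectors (Theorem 4.1).
- $A$ is normal and has $k$ eigenvalues of damping angle at most $\beta$ (Theorem 4.1).

For $k=1$, the second inequality is that of Dmitriev and Dynkin. The conditions are necessary for solvability, and we do not claim that they are sufficient. They do determine, asymptotically as $r\to1$, the least order in which any $p$ nonreal eigenvalue pairs of modulus at most $r\rho$ can be realized with independent eigenvectors (Theorem 4.2). Some information on the eigenvectors is indispensable, since (1) is false if one merely counts eigenvalues (Example 5.3).

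Our main tool is of independent interest. For a real symmetric matrix, a nowhere vanishing eigenvector of a simple $k$th eigenvalue changes sign, relative to the signs of the entries, on at least $k-1$ edges. This goes back to Fiedler [11] for trees and to Berkolaiko [5] for general graphs. The magnetic nodal theory [1, 6, 8] studies Hermitian matrices, but counts signs at points where the products $\bar x_uH_{uv}x_v$ are real. We show that the bound holds for all Hermitian matrices once signs are replaced by arguments (Theorem 2.2).

We use the following notation. The imaginary unit is $\mathrm i$, the unit vectors are $e_u$, and $\mathbf 1$ is the vector of ones. We write $B^H$ for the conjugate transpose and put $\operatorname{Her}(B):=(B+B^H)/2$. The number of negative eigenvalues of a Hermitian matrix $H$ is $\nu(H)$. The symbol $\|\cdot\|$ means the Euclidean or Frobenius norm, and $\preceq$ is the semidefinite order.

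Section 2 contains the nodal theorem, and Section 3 derives the solvability conditions. Section 4 treats multiple eigenvalues, normal matrices and the least order. Section 5 gives examples showing which parts of the results cannot be improved.

## 2 The Total Phase of an Eigenvector

Let $H$ be an $n\times n$ Hermitian matrix. Its *edges* are the pairs $\{u,v\}$ with $u\ne v$ and $H_{uv}\neq0$. For $x\in\mathbb C^n$ without zero entries, define the *total phase*
$$\Theta(H,x):=\sum_{\text{edges }\{u,v\}}\bigl|\arg(-\bar x_uH_{uv}x_v)\bigr|,$$
where $|\arg|$ takes values in $[0,\pi]$. For real $H$ and $x$, the number $\Theta/\pi$ is the usual nodal count. If $D=\operatorname{diag}(x)$, then $D^HHD$ has the same edges and inertia as $H$, and
$$\Theta(H,x)=\Theta(D^HHD,\mathbf 1).\tag{2}$$

We need the following case of the extended minimum principle.

**Lemma 2.1** [16, Theorem 3.6.9] *Let $\Omega$ be a domain in the Riemann sphere whose complement contains a nondegenerate arc, and let $f$ be bounded and superharmonic on $\Omega$. If $\liminf_{\zeta\to\omega}f(\zeta)\ge c$ for all but finitely many $\omega\in\partial\Omega$, then $f\ge c$ on $\Omega$.*

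**Theorem 2.2** *Let $H$ be Hermitian and let $Hx=0$, where $x$ has no zero entry. Then*
$$\Theta(H,x)\ge\pi\,\nu(H).$$

As in the real case [5], the proof removes edges by rank-one changes that preserve the null vector. Such a change can remove only an edge with a real product $\bar x_uH_{uv}x_v$. The new step is to produce such an edge by moving in a pencil of null vectors.

**Proof:** We use induction on the number of edges. If there are none, then $H=0$. For the induction step, by (2) we may take $x=\mathbf 1$, and we may assume that $k:=\nu(H)\ge1$. For an edge $e=\{u,v\}$, put $b_e:=e_u-e_v$.

Suppose first that $z:=-H_{uv}$ is real for some edge $e=\{u,v\}$. Then $H':=H-zb_eb_e^T$ has one edge fewer, and $H'\mathbf 1=0$. If $z>0$, then $\nu(H')\ge k$ and the total phase is unchanged. If $z<0$, then $\nu(H')\ge k-1$ and the total phase drops by $\pi$. In both cases the induction hypothesis gives the claim. Hence we may assume that $H_{uv}$ is nonreal on every edge.

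*Step 1: a second null vector.* The kernel of $\sum_eb_eb_e^T$ is spanned by the indicator vectors of the connected components, and $H$ annihilates these vectors. Thus $H+t\sum_eb_eb_e^T$ is positive semidefinite for large $t$. Move from $H$ to such a matrix by raising the coefficient of one $b_eb_e^T$ at a time. Let $H_1$ be the first matrix on this path with $\nu(H_1)<k$. It exists because $\nu<k$ is a closed condition.

Adding a positive number to a nonreal number decreases its $|\arg|$. Therefore $H_1$ has the same edges as $H$, all with nonreal entries, and
$$H_1\mathbf 1=0,\qquad\Theta(H_1,\mathbf 1)\le\Theta(H,\mathbf 1).$$
For the edge $e$ raised last, $\nu(H_1-\tau b_eb_e^T)\ge k$ for all small $\tau>0$. Hence $\nu(H_1)=k-1$. Moreover, $b_e$ is not in the range of $H_1$, since otherwise a small multiple of $b_eb_e^T$ would not change the inertia. So there is a vector $y$ with $H_1y=0$ and $b_e^Ty\ne0$.

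*Step 2: an edge of phase zero.* For $\zeta\notin\{y_1,\dots,y_n\}$, the vector $y-\zeta\mathbf 1$ is a null vector of $H_1$ without zero entries. Its total phase is
$$f(\zeta)=\sum_{e=\{u,v\}}|\arg\mu_e(\zeta)|,\qquad\mu_e(\zeta):=-(H_1)_{uv}\,\frac{y_v-\zeta}{y_u-\zeta}.$$
The function $f$ is bounded and continuous on the sphere with $y_1,\dots,y_n$ removed, and $f(\infty)=\Theta(H_1,\mathbf 1)$.

Call $e=\{u,v\}$ *active* if $y_u\ne y_v$. By Step 1, there is an active edge. Inactive edges contribute constants to $f$. For an active edge, $\mu_e$ is a Möbius map, so $\Gamma_e:=\mu_e^{-1}([0,\infty])$ is a closed circular arc. This arc avoids $\infty$ because $(H_1)_{uv}$ is nonreal. Let $\Gamma$ be the union of the arcs, and let $\Omega$ be the component of its complement that contains $\infty$.

On $\Omega$, each active $\mu_e$ has a harmonic argument $\vartheta_e\in(0,2\pi)$, and $|\arg\mu_e|=\min\{\vartheta_e,2\pi-\vartheta_e\}$. Hence $f$ is superharmonic on $\Omega$. Since $\partial\Omega\subseteq\Gamma$, Lemma 2.1 gives
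$$f(\infty)\ge\inf\bigl\{f(\zeta):\zeta\in\Gamma\setminus\{y_1,\dots,y_n\}\bigr\}.$$
Given $\varepsilon>0$, we can therefore choose an active edge $e=\{u,v\}$ and a point $\zeta\in\Gamma_e\setminus\{y_1,\dots,y_n\}$ with $f(\zeta)\le\Theta(H,\mathbf 1)+\varepsilon$.

*Step 3: removal of this edge.* Put $D:=\operatorname{diag}(y-\zeta\mathbf 1)$ and $H_2:=D^HH_1D$. Then
$$H_2\mathbf 1=0,\qquad\nu(H_2)=k-1,\qquad c:=-(H_2)_{uv}>0.$$
The vector $g:=D^{-1}\mathbf 1$ satisfies $H_2g=0$, and $b_e^Tg\ne0$ because $e$ is active. The matrix $H_3:=H_2-cb_eb_e^T$ has one edge fewer than $H$, annihilates $\mathbf 1$, and satisfies $\Theta(H_3,\mathbf 1)=f(\zeta)$.

For $s$ in the negative eigenspace of $H_2$ and $\alpha\in\mathbb C$,
$$(s+\alpha g)^HH_3(s+\alpha g)=s^HH_2s-c\,|b_e^T(s+\alpha g)|^2.$$
This is negative unless $s=0$ and $\alpha=0$, so $\nu(H_3)\ge k$. By induction, $k\pi\le f(\zeta)\le\Theta(H,\mathbf 1)+\varepsilon$. Letting $\varepsilon\to0$ completes the proof. $\square$

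**Corollary 2.3** *Let $H$ be Hermitian of order $n$ with $E$ edges. Suppose that its $k$th smallest eigenvalue is simple and has an eigenvector $x$ without zero entries. Then*
$$k-1\le\frac{\Theta(H,x)}{\pi}\le k-1+(E-n+1).$$

**Proof:** Let $\lambda$ be the eigenvalue. Apply Theorem 2.2 to $H-\lambda I$ and to $\lambda I-H$, and use $\Theta(-H,x)=\pi E-\Theta(H,x)$. $\square$

For a connected graph, $E-n+1$ is the number of independent cycles. Thus both classical nodal bounds (see [8, Theorem 1]) hold unchanged in the complex case.

## 3 Solvability Conditions for Weakly Damped Eigendata

Let $A\ge0$ have strictly positive vectors $a,l$ with $Aa=\rho a$ and $A^Tl=\rho l$, as every irreducible nonnegative matrix does. Put $W:=\operatorname{diag}(l_u/a_u)$. For eigendata $(\Lambda,X)$ and $0<\beta<\pi/2$, define
$$P_\beta:=\operatorname{Her}\bigl(e^{-\mathrm i\beta}\,X^HWX\,(\rho I-\Lambda)\bigr).$$
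For doubly stochastic matrices we may take $W=I$, so that $P_\beta$ depends on the eigendata alone. If the columns of $X$ are nonzero and $W$-orthogonal, then $\nu(P_\beta)$ is the number of prescribed eigenvalues with damping angle less than $\beta$. In general, it counts matrix phases in the sense of [18], when these are defined.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $A\ge0$ be of order $n$, with $m$ nonzero off-diagonal entries and with strictly positive left and right Perron vectors. Suppose that $AX=X\Lambda$, $0<\beta<\pi/2$ and $\nu(P_\beta)\ge k\ge1$. Then (1) holds.*

The proof occupies the rest of this section.

### 3.1 Preliminaries

A *circulation* on $n$ vertices is a family of numbers $w_{uv}\ge0$, $u\neq v$, that satisfies the balance equations $\sum_vw_{uv}=\sum_vw_{vu}$ for all $u$. Its *arcs* are the pairs $(u,v)$ with $w_{uv}>0$. Define
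$$M(w):=\sum_{u\ne v}w_{uv}\,e_u(e_u-e_v)^T,\qquad H_\beta(w):=\operatorname{Her}\bigl(e^{-\mathrm i\beta}M(w)\bigr).$$
The balance equations give $H_\beta(w)\mathbf 1=0$ and
$$x^HH_\beta(w)x=L(x)\cos\beta-K(x)\sin\beta,\tag{3}$$
where
$$L(x):=\frac12\sum_{u\ne v}w_{uv}|x_u-x_v|^2,\qquad K(x):=\sum_{u\ne v}w_{uv}\operatorname{Im}(\bar x_ux_v).$$
Here $L$ is an energy and $K$ is a weighted signed area. This geometric reading of a Markov flow is also used in [15].

For $A$ as in Theorem 3.1, the numbers $w_{uv}:=l_uA_{uv}a_v$ form a circulation with $m$ arcs. With $D:=\operatorname{diag}(a)$, we have
$$M(w)=D\,W(\rho I-A)\,D.\tag{4}$$
Consequently $P_\beta=(D^{-1}X)^HH_\beta(w)(D^{-1}X)$, and $\nu(H_\beta(w))\ge\nu(P_\beta)$. Theorem 3.1 therefore follows from Propositions 3.2 and 3.4 below.

### 3.2 The Number of Nonzero Entries

**Proposition 3.2** *Let $w$ be a circulation with $n$ vertices and $m$ arcs, let $0<\beta<\pi/2$, and let $\nu(H_\beta(w))\ge k$. Then*
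$$k\pi\le m\beta\qquad\text{and}\qquad k\pi\le(n+k^2-1)\beta.$$

**Proof:** The off-diagonal entries of $-H_\beta(w)$ are $\frac12(e^{-\mathrm i\beta}w_{uv}+e^{\mathrm i\beta}w_{vu})$. Thus $H_\beta(w)$ has at most $m$ edges, and each contributes at most $\beta$ to $\Theta(H_\beta(w),\mathbf 1)$. Theorem 2.2 gives the first inequality.

Next, choose $Y\in\mathbb C^{n\times k}$ such that $Y^HH_\beta(w)Y$ is negative definite. Consider the families $w'\ge0$ that satisfy the balance equations and
$$Y^HH_\beta(w')Y=Y^HH_\beta(w)Y.$$
This is a feasible system with at most $n-1+k^2$ independent real linear equations. It therefore has a nonnegative solution with at most $n-1+k^2$ nonzero entries. The first inequality, applied to that solution, gives the second. $\square$

### 3.3 The Order

The term $k^2$ is too large when $k$ is comparable to $n\beta$. To remove it, we replace $w$ by a circulation with about $n$ arcs that retains almost all negative directions. The difficulty is that the area term of an arc need not be small when its energy is small. The next lemma corrects this, for most arcs, by a potential.

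For row vectors $\xi,\xi'$ of equal length, put
$$\xi\wedge\xi':=\frac1{2\mathrm i}\bigl(\xi^H\xi'-\xi'^H\xi\bigr).$$
This Hermitian matrix is real-bilinear and antisymmetric in $(\xi,\xi')$, and its norm is at most $\|\xi\|\,\|\xi'\|$. For a closed polygon $c_0,c_1,\dots,c_s=c_0$ with perimeter $\ell$, telescoping gives
$$\Bigl\|\sum_jc_{j-1}\wedge c_j\Bigr\|=\Bigl\|\sum_j(c_{j-1}-c_0)\wedge(c_j-c_{j-1})\Bigr\|\le\ell^2.\tag{5}$$

The proof of the lemma combines the random hierarchy of Fakcharoenphol, Rao and Talwar [10] with the idea of Mendel and Naor [14] of collapsing a small random set to a point.

**Lemma 3.3** *Let $d$ be a pseudometric on a set $V$ of $n$ points, and let $0<\eta\le1/2$. There is a set $T\subseteq V$ with $|T|\le2\eta n$ that has the following property. Let the row vectors $\xi_u$, $u\in V$, vanish on $T$ and satisfy $\|\xi_u-\xi_v\|\le d(u,v)$. Then, for every $\mathcal E\subseteq V\times V$ and $t\ge2$, there are Hermitian matrices $\varphi_u$ such that*
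$$\|\varphi_u+\xi_u\wedge\xi_v-\varphi_v\|\le169\,t^2d(u,v)^2\tag{6}$$
*for all but at most $8t^{-1}\log_2(1/\eta)\,|\mathcal E|$ pairs $(u,v)\in\mathcal E$.*

**Proof:** Give the points independent labels, uniformly distributed in $(0,1)$. For each $u$, list the points by nondecreasing distance from $u$, with ties broken in a fixed way. Let $S(u)$ be the number of labels in this list that exceed $\eta$ and are smaller than all earlier labels.

In an infinite sequence of independent uniform labels, the negative logarithms of the successive minima form a Poisson process of rate one. Hence $S(u)$ is dominated by a Poisson variable with mean $\ln(1/\eta)$, and $\mathbb E\,2^{S(u)}\le1/\eta$. With $s_0:=2\log_2(1/\eta)$, Markov's inequality gives $\mathbb P(S(u)>s_0)\le\eta$.

Let $T$ consist of the points $u$ that have label at most $\eta$ or satisfy $S(u)>s_0$. Then $\mathbb E|T|\le2\eta n$. Fix distinct labels for which $|T|\le2\eta n$, and reset the labels on $T$ to zero.

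For $R>0$, let $\mu(u,R)$ be the least label in the closed ball of radius $R$ about $u$. This is a nonincreasing step function of $R$ with at most $s_0$ jumps. Indeed, it vanishes if $u\in T$, and otherwise each of its nonzero values is counted by $S(u)$.

Put $c(u,R):=\xi_z$, where $z$ is a point of least label in this ball. Since $\xi$ vanishes on $T$, the vector $c(u,R)$ is determined by the number $\mu(u,R)$. We have $\|c(u,R)-\xi_u\|\le R$. Also, $c(u,R)=\xi_u$ for small $R$, and $c(u,R)$ is independent of $u$ and $R$ for large $R$.

Choose $\theta$ uniformly in $[0,1)$, put $R_j:=2^{j+\theta}$, and define the finite sum
$$\varphi_u:=\sum_{j\in\mathbb Z}c(u,R_{j+1})\wedge c(u,R_j).$$
Fix $(u,v)$ and put $r:=d(u,v)$. If $r=0$, the left side of (6) is zero. Otherwise, for $R>r$,
$$\mu(u,R+r)\le\mu(v,R)\le\mu(u,R-r).$$
Thus $c(u,R)=c(v,R)$ unless $[R-r,R+r]$ contains a jump of $\mu(u,\cdot)$. Call the pair *bad* if this interval contains a jump for some $R=R_j\ge tr$.

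A jump at $\varrho$ can make the pair bad only if $|\varrho/R_j-1|\le1/t$ for some $j$. This has probability at most $\log_2\frac{t+1}{t-1}\le4/t$. So for some $\theta$ there are at most $4s_0|\mathcal E|/t$ bad pairs in $\mathcal E$.

If $(u,v)$ is not bad, let $j$ be the least index with $R_j\ge tr$, so that $R_j<2tr$. Then $\varphi_u+\xi_u\wedge\xi_v-\varphi_v$ is the sum in (5) for the closed polygon
$$c(u,R_j),\ c(u,R_{j-1}),\ \dots,\ \xi_u,\ \xi_v,\ \dots,\ c(v,R_{j-1}),\ c(v,R_j).$$
Its perimeter is at most $r+2\sum_{h\le j}(R_h+R_{h-1})=r+6R_j\le13tr$. This proves (6). $\square$

**Proposition 3.4** *There is an absolute constant $C$ such that every circulation $w$ on $n$ vertices with $\nu(H_\beta(w))\ge k\ge1$, where $0<\beta<\pi/2$, satisfies*
$$n\ge\bigl(1-C\beta^{1/7}\bigr)\frac{k\pi}\beta.$$

**Proof:** By enlarging $C$, we may assume that $\beta$ is smaller than any fixed positive constant. Put $\varepsilon:=\beta^{1/7}$ and $b:=(1+\varepsilon)\beta$. We shall prove that
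$$k\pi\le(1+C\varepsilon)\,n\beta\qquad\text{whenever }k\le n\beta.\tag{7}$$
This suffices. Indeed, if $k>n\beta$, we add isolated vertices until there are $\lceil k/\beta\rceil$ vertices. Then (7) gives $k\pi\le(1+C\varepsilon)(k+\beta)$, which is false for small $\beta$. From now on $k\le n\beta$, and in particular $n\ge1/\beta$.

*Step 1: the test space.* Take a $k$-dimensional subspace on which $H_\beta(w)$ is negative definite. The form $L$ is positive definite on it, since $L(x)=0$ implies $K(x)=0$. Choose a basis matrix $Z$ with $L(Zy)=\|y\|^2$ for all $y$. By (3), $K(Zy)\ge\|y\|^2\cot\beta$, and so
$$Z^HH_b(w)Z\preceq-\frac{\sin(\varepsilon\beta)}{\sin\beta}\,I\preceq-\varepsilon I.$$
Let $d(u,v)$ be the distance between rows $u$ and $v$ of $Z$, and write $d_e:=d(u,v)$ for $e=(u,v)$. Then
$$\sum_ew_ed_e^2=2k.\tag{8}$$
Take $T$ from Lemma 3.3 with $\eta=\beta^2$. Let the columns of $U$ be an orthonormal basis of $\{y:(Zy)_u=0\text{ for }u\in T\}$, and put $Y:=ZU$. Then $Y$ has at least $k-2\beta^2n$ columns, and
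$$Y^HH_b(w)Y\preceq-\varepsilon I.\tag{9}$$
If $Y$ has no columns, (7) is immediate. Otherwise its rows $\xi_u$ satisfy the hypotheses of Lemma 3.3.

*Step 2: deletion of a fraction of the arcs.* We use partial rounding, in the manner of [4, 17]. Let $w'$ be any circulation that satisfies (8) and has $m\ge(1+\varepsilon)n$ arcs. Put $q:=\varepsilon m/10$. For small $\beta$, we have $q\ge1$ and $m-n\ge5q$.

Apply Lemma 3.3 to the arcs of $w'$ with $t=\beta^{-1/2}$. The number of arcs violating (6) is at most $16\sqrt\beta\,\log_2(1/\beta)\,m$, which is at most $q$ for small $\beta$. For $e=(u,v)$, define
$$h_e:=\frac{\cos b}2(\xi_u-\xi_v)^H(\xi_u-\xi_v)-\sin b\,\bigl(\varphi_u+\xi_u\wedge\xi_v-\varphi_v\bigr).$$
The potentials cancel in any sum weighted by a circulation. Hence, by (3),
$$Y^HH_b(w'')Y=\sum_ew''_eh_e\qquad\text{for every circulation }w''.$$
On the arcs that satisfy (6), we have $\|h_e\|\le339\,d_e^2$, because $\sin b\le2\beta$.

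Let $\mathcal G$ be the set of arcs of $w'$ that satisfy (6) and $w'_ed_e^2\le2k/q$. By (8), $|\mathcal G|\ge m-2q$. Consider the real linear map
$$\Psi(s):=\sum_{e\in\mathcal G}s_ew'_eh_e,\qquad s\in\mathbb R^{\mathcal G}.$$
The sum of its squared singular values is
$$\sum_{e\in\mathcal G}\|w'_eh_e\|^2\le339^2\cdot\frac{2k}q\cdot2k=\frac{(678k)^2}q.$$
So at most $q$ singular values exceed $678k/q$. Let $\mathcal S$ be the space of all $s\in\mathbb R^{\mathcal G}$ such that

- $s$ is orthogonal to the right singular vectors of these large singular values;
- the numbers $s_ew'_e$, extended by zero outside $\mathcal G$, satisfy the balance equations;
- $\sum_es_ew'_ed_e^2=0$.

Then $\dim\mathcal S\ge m-2q-q-n-1\ge q$. A vertex $s$ of the polytope $\mathcal S\cap[-1,1]^{\mathcal G}$ therefore has at least $q$ coordinates equal to $\pm1$. After replacing $s$ by $-s$ if necessary, at least $q/2$ of them equal $-1$.

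It follows that $w''_e:=(1+s_e)w'_e$ is a circulation that satisfies (8) and has at most $(1-\varepsilon/20)m$ arcs. Moreover,
$$\bigl\|Y^H\bigl(H_b(w'')-H_b(w')\bigr)Y\bigr\|=\|\Psi(s)\|\le\frac{678k}q\sqrt m=\frac{6780\,k}{\varepsilon\sqrt m}.\tag{10}$$

*Step 3: iteration.* Starting from $w$, repeat Step 2 until a circulation $\tilde w$ with fewer than $(1+\varepsilon)n$ arcs is reached. The matrix $Y$ stays fixed, and only the potentials are chosen anew. Put $\Delta:=Y^H(H_b(\tilde w)-H_b(w))Y$. Summing (10) from the last step backwards gives
$$\|\Delta\|\le\frac{6780\,k}{\varepsilon\sqrt n}\sum_{j\ge0}\Bigl(1-\frac\varepsilon{20}\Bigr)^{j/2}\le\frac{C_1k}{\varepsilon^2\sqrt n},$$
where $C_1$ is absolute. Since $k/n\le\varepsilon^7$, at most $\|\Delta\|^2/\varepsilon^2\le C_1^2\varepsilon k$ eigenvalues of $\Delta$ are greater than or equal to $\varepsilon$. Together with (9), this shows that
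$$\nu(H_b(\tilde w))\ge k-2\beta^2n-C_1^2\varepsilon k.$$
Proposition 3.2, applied to $\tilde w$ and $b$, now gives
$$\pi\bigl(k-2\beta^2n-C_1^2\varepsilon k\bigr)\le(1+\varepsilon)^2n\beta.$$
As $k\le n\beta$ and $\beta\le\varepsilon$, this implies (7). $\square$

This completes the proof of Theorem 3.1. We have not tried to optimize the exponent $1/7$.

## 4 Extensions

In this section we treat two cases in which the Perron vectors need not be known and $A$ may be reducible. We then estimate the least order needed for all eigenvalues in a disc.

### 4.1 The Cases of Multiple Eigenvalues and of Normal Matrices

**Theorem 4.1** *Let $A\ge0$ be of order $n$, with $m$ nonzero off-diagonal entries. Let $k\ge1$ and $0<\beta<\pi/2$. Then (1) holds under either of the following assumptions.*

a) *$A$ has an eigenvalue $\lambda$ with $\operatorname{Im}\lambda>0$ and $\beta(\lambda)\le\beta$ that has $k$ linearly independent eigenvectors.*

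b) *$A$ is normal and has $k$ eigenvalues $\lambda$, counted with multiplicity, with $\operatorname{Im}\lambda>0$ and $\beta(\lambda)\le\beta$.*

**Proof:** Permute $A$ to block triangular form with irreducible or $1\times1$ diagonal blocks $A_s$. Each block has a spectral radius $\rho_s\le\rho$, a weight matrix $W_s$ and a circulation as in Subsection 3.1. Together these circulations form a circulation $w$ with $n$ vertices and at most $m$ arcs. By (4), $H_b(w)$ is congruent to the direct sum of the matrices
$$B_s:=\operatorname{Her}\bigl(e^{-\mathrm ib}W_s(\rho_sI-A_s)\bigr).$$
Fix $b\in(\beta,\pi/2)$. For each eigenvalue $\lambda$ in the statement,
$$\operatorname{Re}\bigl(e^{-\mathrm ib}(\rho_s-\lambda)\bigr)\le(\rho-\operatorname{Re}\lambda)\cos b-\operatorname{Im}\lambda\,\sin b<0.\tag{11}$$

In case a), inequality (11) shows that $B_s$ is negative definite on $\ker(A_s-\lambda I)$. The dimensions of these kernels add up to at least $k$, because the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks.

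In case b), the block triangular form is block diagonal and each $A_s$ is normal. Its left and right Perron vectors coincide, so we may take $W_s=I$. The eigenvalues of $B_s$ are then the numbers $\operatorname{Re}(e^{-\mathrm ib}(\rho_s-\lambda))$, where $\lambda$ runs over the eigenvalues of $A_s$.

In both cases $\nu(H_b(w))\ge k$. Apply Propositions 3.2 and 3.4, and let $b\downarrow\beta$. $\square$

### 4.2 The Least Order

For $p\ge1$ and $0<r<1$, let $N(p,r)$ be the least $n$ with the following property. For all $\lambda_1,\dots,\lambda_p$ with $\operatorname{Im}\lambda_j>0$ and $|\lambda_j|\le r$, repetitions allowed, there are $X\in\mathbb C^{n\times p}$ of full column rank and $A\ge0$ of spectral radius one with $AX=X\Lambda$. The rank requirement is the assumption made in [2, Remark 3.30].

**Theorem 4.2** *With $\beta:=\arccos r$,*
$$\max\Bigl\{\frac{p\pi}\beta-p^2+1,\ \bigl(1-C\beta^{1/7}\bigr)\frac{p\pi}\beta\Bigr\}\le N(p,r)\le p\Bigl\lceil\frac\pi\beta\Bigr\rceil.$$
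*In particular, as $r\to1$, uniformly in $p$,*
$$N(p,r)=(1+o(1))\,\frac{\pi p}{\sqrt{2(1-r)}}.$$

**Proof:** Put $q:=\lceil\pi/\beta\rceil\ge3$. The convex hull of the $q$th roots of unity contains the disc of radius $\cos(\pi/q)\ge r$. Hence each $\lambda_j$ is an eigenvalue of a stochastic circulant of order $q$. The direct sum of these $p$ circulants gives the upper bound.

For the lower bound, take every $\lambda_j$ equal to $\lambda:=e^{\mathrm i\beta}\cos\beta$. Then $1-\operatorname{Re}\lambda=\sin^2\beta$ and $\operatorname{Im}\lambda=\sin\beta\cos\beta$, so $\beta(\lambda)=\beta$. Theorem 4.1 a) applies with $k=p$. The last assertion follows from $\beta\sim\sqrt{2(1-r)}$. $\square$

Thus, in the worst case, giving each mode its own block is asymptotically optimal, however many modes are prescribed.

## 5 Examples

The first example shows that the constant $\pi$ in (1) is best possible.

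**Example 5.1** The cyclic permutation matrix of order $n$ is normal, and its eigenvalue $e^{2\pi\mathrm ij/n}$ has damping angle $\pi j/n$ for $1\le j<n/2$. For every $k<n/2$, it satisfies Theorem 4.1 b) with $\beta=k\pi/n$, and $m=n=k\pi/\beta$. Likewise, the direct sum of $k$ cycles of order $q\ge3$ satisfies Theorem 4.1 a) with $\beta=\pi/q$, and again $m=n=k\pi/\beta$.

The bounds on the order need some error term.

**Example 5.2** Let
$$A=\begin{bmatrix}0&I_4\\ \frac13(\mathbf 1\mathbf 1^T-I_4)&0\end{bmatrix},\qquad\lambda=\frac{\mathrm i}{\sqrt3}.$$
Every vector $(y,\lambda y)$ with $y\ne0$ and $\mathbf 1^Ty=0$ is an eigenvector for $\lambda$. Hence $k=3$ and $\beta(\lambda)=\pi/3$, but $n=8<9=k\pi/\beta(\lambda)$.

Finally, we show that (1) does not follow from the eigenvalues alone, even asymptotically.

**Example 5.3** Let $N$ be a large multiple of $8$, and put
$$\beta=\pi/N,\qquad n_1=99.25\,N,\qquad n_2=1.25\,N,\qquad p_1=0.4\,\pi\beta,\qquad p_2=0.38\,\pi\beta.$$
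Consider a Markov generator $Q$ on two directed cycles of lengths $n_1$ and $n_2$. Each state of the first cycle has jump rate $n_1/(2\pi)$, and each state of the second has jump rate $100n_2/(2\pi)$. Jumps follow the cycles, with two exceptions.

- A jump from the last state of the first cycle goes, with probability $p_1$, to state $n_2/2+1$ of the second.
- A jump from the last state of the second cycle goes, with probability $p_2$, to the first state of the first.

For large $\rho$, the matrix $A:=Q+\rho I$ is nonnegative and irreducible, and its spectral radius is $\rho$. It has $n=100.5\,\pi/\beta$ and $m=n+2$.

Put
$$f(z):=\Bigl(1+\frac{2\pi z}{n_1}\Bigr)^{-n_1},\qquad g(z):=\Bigl(1+\frac{2\pi z}{100n_2}\Bigr)^{-n_2/2}.$$
Solving $Qx=zx$ backwards along the two cycles shows that a nonreal number $z$ is an eigenvalue of $Q$ if
$$\bigl(1-(1-p_1)f\bigr)\bigl(1-(1-p_2)g^2\bigr)=p_1p_2fg.\tag{12}$$
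Substitute $z=\mathrm ij+\beta\zeta$ with an integer $1\le j\le100$, and let $N\to\infty$. Locally uniformly in $\zeta$,
$$\frac{1-(1-p_1)f}{2\pi\beta}\to\zeta+\alpha_j,\qquad\alpha_j:=\frac{j^2}{99.25}+0.2.$$

For $j\le99$, the second factor in (12) tends to $1-e^{-2\pi\mathrm ij/100}\neq0$, and the right side is $O(\beta^2)$. By Hurwitz's theorem, (12) has a root with $\zeta\to-\alpha_j$. We have $\alpha_1<1$ and $\alpha_{99}=98.95\ldots<99$. By convexity, $\alpha_j<j$ for all $j\le99$.

For $j=100$, we have $f\to1$, $g\to-1$ and
$$\frac{100\bigl(1-(1-p_2)g^2\bigr)}{2\pi\beta}\to\zeta+80+19.$$
The limiting equation is $(\zeta+\alpha_{100})(\zeta+99)+3.8=0$, where $\alpha_{100}=100.955\ldots$. It has two distinct conjugate roots, with real part $-99.977\ldots>-100$. Hurwitz's theorem gives two more roots of (12).

In each of these $101$ cases, the limit of $-\operatorname{Re}\zeta/j$ is less than one. Hence, for large $N$, the matrix $A$ has $101$ distinct eigenvalues with damping angle less than $\beta$. Since $n=100.5\,\pi/\beta$ and $m=n+2$, all three inequalities in (1) fail for $k=101$ when $N$ is large. So normality cannot be dropped from Theorem 4.1 b), and $\nu(P_\beta)$ cannot be replaced by a count of eigenvalues in Theorem 3.1.
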